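# A Short Proof of the Regret Bound for Adaptive Clustering Recommendation

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short, self-contained proof of the cumulative regret bound of Song, Tekin and van der Schaar for their Adaptive Clustering Recommendation (ACR) algorithm. The proof bounds the expected distance by which a confidence interval misses its target, rather than the probability that it misses. A four-sentence argument shows that this expectation is at most the nominal failure probability, even when the sample size depends on the data. The theorem then follows by summing one inequality over time, with no classification of clusters by payoff gap. The resulting bound is term by term at most the original one. It drops one term, divides another by at least three, and holds for every fixed sequence of users and contexts.

**Index Terms**—Contextual bandits, recommender systems, upper confidence bounds, regret analysis.

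## 1 Introduction

A recommender with many items and a continuum of user contexts cannot learn each item-context pair separately. The ACR algorithm of Song, Tekin and van der Schaar [1] pools observations in two ways: it selects clusters of items from a tree, and it evaluates each cluster on past users whose contexts lie in a shrinking ball. The main result of [1], its Theorem 3, is an explicit bound on the cumulative regret. With suitable parameters it gives the rate $O(T^{(d_C+d_I+1)/(d_C+d_I+2)}\ln T)$, where $d_C$ and $d_I$ are the context and item dimensions.

We reprove that theorem, including its constants. The proof has three features.

(a) *One probabilistic estimate.* The number of samples behind an index depends on earlier payoffs, so Hoeffding's inequality for a fixed sample size does not apply. Lemma 2 handles this without a union bound over sample sizes and without peeling.

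(b) *One inequality for every round.* The original proof treats suboptimal and near-optimal clusters separately, and then splits the suboptimal selections by comparing gaps with sample counts. We bound the loss in every round by the same expression, in which no gap appears.

(c) *A deterministic count.* The confidence widths are summed along each sample path using $\sum_{i\le n}i^{-1/2}\le 2\sqrt n-1$.

The only outside result needed is Hoeffding's lemma. No result of [1] is used.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 states the results and compares them with [1], and Section 5 concludes. The whole regret proof is in Appendix B.

## 2 Related Works

We know of no proof of the ACR bound other than the one in [1], but two lines of work supply parts of our argument.

The first is the analysis of upper confidence bound policies [2]. Bounding regret by the widths of the selected arms, plus terms for failed intervals, is standard; see Russo and Van Roy [3]. Covering arguments for Lipschitz contextual bandits appear in [4], [5], [6]. Reeve, Mellor and Brown [7] analyze a nearest-neighbor policy close in spirit to ACR. As in [1] and here, their partition of the context space exists only in the analysis. Their proof, for a different algorithm and a margin-dependent bound, uses good events and gap-dependent counts.

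The second is concentration for a random number of samples. The union bound of [2] costs a polynomial factor in $t$, and the peeling method of Garivier and Moulines [8] costs a logarithmic factor. Neither directly yields the term $2t^{-2A_s}$ in the ACR bound. Combes and Proutière [9, Lemma 4.3] give a lossless inequality at a *fixed* deviation level, and the first step of our Lemma 2 is essentially their argument. Integrating deviation bounds to control an expected shortfall is familiar from the analysis of the MOSS policy [10]; see Garivier, Hadiji, Ménard and Stoltz [11, Corollary 7].

Our contribution is to combine these two steps so that the integrand has the same bound at every level, and to apply the result to ACR. We have not seen Lemma 2 in this form, although it is a short step from [9].

## 3 Recommender System Model

**Users:** In round $t=1,\dots,T$, a user of type $s(t)\in\{1,\dots,S\}$ arrives with context $x_t$. Arrivals do not react to the recommender, so we condition on the whole arrival sequence and treat it as fixed. In [1] the types are i.i.d., and type $s$ has probability $p_s$.

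**Contexts:** The context space has a metric $s_C$, covering dimension $d_C$ and covering constant $c_C$. Thus, for $0<\rho\le1$, it can be partitioned into at most $c_C\rho^{-d_C}$ cells of diameter less than $\rho$.

**Items:** The finite item set has a metric $s_I$, with $d_I$ and $c_I$ defined in the same way. Recommending item $i$ in round $t$ gives a payoff $r_t\in[0,1]$ whose conditional mean, given the past, is $\mu_{i,x_t}$.

**Assumption 1:** $|\mu_{i,x}-\mu_{i,x'}|\le L_C\,s_C(x,x')$ for all $i,x,x'$, where $L_C>0$.

**Assumption 2:** $|\mu_{i,x}-\mu_{i',x}|\le L_I\,s_I(i,i')$ for all $i,i',x$.

An item-cluster tree is a sequence of successively finer partitions $\mathcal K_0,\dots,\mathcal K_L$ of the items, called layers, ending in singletons. The sizes $K_l=|\mathcal K_l|$ are nondecreasing. Clusters in different layers count as different nodes.

When a cluster $C$ is selected, an item is drawn afresh from a fixed distribution on $C$. We write $\mu_{C,x}$ for the resulting expected payoff. As an average of item means, it satisfies Assumption 1. In [1] the expected payoff of a cluster is the plain average, which corresponds to the uniform distribution. We allow any fixed distribution, for example that of a uniform item from a uniform child.

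If $C_t$ is the cluster selected in round $t$, the regret is

$$R(T)=\mathbb E\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\max_i\mu_{i,x_t}-\mu_{C_t,x_t}.$$

## 4 Recommendation Algorithm

### 4.1 Construction of Item-Cluster Tree

Fix $b\in(1/2,1)$. The regret proof needs only the condition

$$\operatorname{diam}C\le\tfrac43\,b^l\qquad\text{for all }C\in\mathcal K_l. \tag{1}$$

This is weaker than the exponential tree metric of [1], which requires $\operatorname{diam}C\le b^l$. It can also be checked directly for the CON-TREE procedure of [1], which works as follows.

Put $\delta=(1-b)/(1+b)$, and let each item represent its own leaf. To form layer $l$, pick an unused cluster of layer $l+1$, with representative $i$. Merge it with all unused clusters whose representatives are within $\delta b^l$ of $i$, and let $i$ represent the union. Repeat until every cluster is used. The tree has *full depth* if $b^L$ is less than every distance between distinct items.

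**Proposition 1:** Every CON-TREE tree satisfies (1). At full depth, $K_l\le c_I(\delta b^l)^{-d_I}$ for all $l$.

*Proof:* See Appendix A.

### 4.2 Adaptive Clustering Recommendation

Fix $1/(1+d_C)<\alpha<1$ and exploration factors $A_1\ge\dots\ge A_S>0$. Define

$$\beta=\frac{1-\alpha}{d_C},\qquad \gamma=(1+d_C)\beta,\qquad \kappa=1+\log_2b.$$

All three lie in $(0,1)$. Put $\rho_t=t^{-\beta}$, $l(t)=\min\{L,\lfloor\log_2t\rfloor\}$ and $E=l(T)$.

**Algorithm 1 (ACR [1]).** In round $t$:

1. For each $C\in\mathcal K_{l(t)}$, collect the rounds $\tau<t$ with $C_\tau=C$ and $s_C(x_\tau,x_t)\le\rho_t$. Let $N_t(C)$ be their number and $\bar r_t(C)$ their average payoff.
2. Compute the width $w_t(C)=\sqrt{A_{s(t)}\ln t/N_t(C)}$ and the index $\bar r_t(C)+w_t(C)$. Both are $+\infty$ if $N_t(C)=0$.
3. Select a cluster $C_t$ of largest index, breaking ties arbitrarily, and recommend a random item from it.

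The following lemma controls the estimates. We write $y_+=\max\{y,0\}$.

**Lemma 2:** Let $(\mathcal F_\tau)$ be a filtration. For $\tau=1,\dots,n$, let $\epsilon_\tau\in\{0,1\}$ be $\mathcal F_{\tau-1}$-measurable and let $r_\tau\in[0,1]$ be $\mathcal F_\tau$-measurable. Put

$$N=\sum_\tau\epsilon_\tau,\qquad Z=\frac1N\sum_\tau\epsilon_\tau\big(r_\tau-\mathbb E[r_\tau\mid\mathcal F_{\tau-1}]\big).$$

Then, for every $h\ge0$,

$$\mathbb E\Big(|Z|-\sqrt{h/N}\Big)_+\le2e^{-2h},$$

where $Z=0$ and $\sqrt{h/N}=\infty$ when $N=0$.

**Theorem 3:** Under Assumptions 1 and 2 and condition (1), for every $T\ge1$ and every arrival sequence, ACR satisfies

$$R(T)\le 2K_E\sum_{t=1}^Tt^{-2A_{s(t)}}+\frac{2L_IT^\kappa}{\kappa}+\frac{8A_1K_Ec_C\,T^\gamma\ln T}{L_C(2^\gamma-1)}+\frac{4L_CT^{1-\beta}}{1-\beta}. \tag{2}$$

*Proofs:* See Appendix B.

### 4.3 Theoretical Comparison

In our notation, Theorem 3 of [1] states that for i.i.d. users the regret is at most

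$$\begin{aligned}
&2K_E\sum_{s=1}^Sp_s\sum_{t=1}^\infty t^{-2A_s}+\frac{2L_IT^\kappa}{\kappa}+\frac{24A_1K_Ec_C(1.386+\ln T)T^\gamma}{L_C(2^\gamma-1)}\\
&\qquad+\frac{48A_1K_Ec_CT^\gamma\ln2}{L_C(2^\gamma-1)^2}+\frac{4L_CT^{1-\beta}}{1-\beta}.
\end{aligned} \tag{3}$$

Averaging (2) over the arrivals replaces $t^{-2A_{s(t)}}$ by $\sum_sp_st^{-2A_s}$. Hence (2) implies (3) term by term, over the whole parameter range.

The rate follows as well. Take a full-depth CON-TREE tree, $A_S\ge1/2$, and

$$D=d_C+d_I+2,\qquad \alpha=(d_I+2)/D,\qquad b=2^{-1/D}.$$

Then $\kappa=1-\beta=1-1/D$ and $\gamma=(d_C+1)/D$. Proposition 1 gives $K_E=O(T^{d_I/D})$, so $R(T)=O(T^{1-1/D}\ln T)$.

Table 1 compares the two proofs, listing only the steps of [1] that enter its cumulative bound.

**TABLE 1: Comparison with the Existing Proof**

| | Proof in [1] | This proof |
|---|---|---|
| Classes of clusters | Optimal, near-optimal, suboptimal | None |
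| Suboptimal selections | Split again by gap and count | No separate treatment |
| Counting | Last visit to a ball, with gaps transferred between contexts | $\sum_i i^{-1/2}$ |
| Sum over epochs | Arithmetico-geometric | Geometric |
| Random sample size | Treated as fixed | Lemma 2 |

The last row is also a repair. Inequality (6) in the appendix of [1] applies the Chernoff–Hoeffding bound to a data-dependent number of samples, which that bound does not justify. Lemma 2 obtains the same quantity $2t^{-2A_s}$ as a bound on an expectation, and this is all the regret requires.

## 5 Conclusions and Future Works

The cumulative regret bound for ACR follows from one expectation inequality and elementary sums. The ball and the tree enter only through two bias terms and a count of cells and clusters.

Theorem 2 of [1] is a separate statement about single rounds, under an additional hypothesis on the algorithm's behavior. We neither use nor prove it, and Appendix C shows that it can fail when a new layer is entered. A valid single-round guarantee for higher-priority users is left for future work.

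## Appendix A: Proof of Proposition 1

Follow the representatives from a leaf up to its ancestor in layer $l$. The distance traveled is at most $\sum_{j\ge l}\delta b^j=b^l/(1+b)$. The ancestor therefore has diameter at most $2b^l/(1+b)<\frac43b^l$.

The representatives in layer $l$ are more than $\delta b^l$ apart, by construction if $l<L$ and by full depth if $l=L$. A cell of diameter less than $\delta b^l$ contains at most one of them, which bounds $K_l$. ∎

## Appendix B: Proofs of Lemma 2 and Theorem 3

Hoeffding's lemma [12] states that $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2/8}$ for every random variable $X\in[0,1]$ and every real $\lambda$.

**Proof of Lemma 2.** For fixed $\theta>0$, apply Hoeffding's lemma conditionally at each step, with $\lambda=4\theta\epsilon_\tau$, to get

$$\mathbb E\exp\big(4\theta NZ-2\theta^2N\big)\le1.$$

On the event $\{\sqrt{h/N}\le\theta\le Z\}$ the exponent is at least $2\theta^2N\ge2h$, so by Markov's inequality this event has probability at most $e^{-2h}$. Since $Z\le1$,

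$$\mathbb E\Big(Z-\sqrt{h/N}\Big)_+=\int_0^1\Pr\Big\{\sqrt{h/N}\le\theta\le Z\Big\}\,d\theta\le e^{-2h}.$$

Replacing $r_\tau$ by $1-r_\tau$ gives the same bound for $-Z$, and we add the two. ∎

**Proof of Theorem 3.** Put $H=A_1\ln T$ and $m=\lfloor\log_2T\rfloor$. We may assume $H\ge1/4$, since otherwise the first term of (2) is at least $2Te^{-2H}>T$.

**(a) One round.** Fix $t$ and $C\in\mathcal K_{l(t)}$. Let $\mathcal F_{\tau-1}$ be the history up to and including the selection of $C_\tau$, and let $\epsilon_\tau$ indicate that round $\tau<t$ is counted in $N_t(C)$. Because the contexts are fixed, $\epsilon_\tau$ is $\mathcal F_{\tau-1}$-measurable.

Each counted payoff has conditional mean $\mu_{C,x_\tau}$, which is within $L_C\rho_t$ of $\mu_{C,x_t}$. Apply Lemma 2 with $h=A_{s(t)}\ln t$ and put $e_t(C)=(|Z|-w_t(C))_+$. Then $\mathbb E\,e_t(C)\le2t^{-2A_{s(t)}}$, and whenever $N_t(C)>0$,

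$$|\bar r_t(C)-\mu_{C,x_t}|\le L_C\rho_t+w_t(C)+e_t(C). \tag{4}$$

Let $C^*\in\mathcal K_{l(t)}$ contain a best item for $x_t$, and put $W_t=\min\{1,2w_t(C_t)\}$. We claim that

$$\mu_{C^*,x_t}-\mu_{C_t,x_t}\le 2L_C\rho_t+W_t+\sum_{C\in\mathcal K_{l(t)}}e_t(C).$$

This is trivial if $C_t=C^*$ or $W_t=1$. Otherwise the largest index is finite, so (4) applies to both $C^*$ and $C_t$. The claim then follows from $\bar r_t(C^*)+w_t(C^*)\le\bar r_t(C_t)+w_t(C_t)$.

The cluster $C^*$ is a singleton or lies in layer $\lfloor\log_2t\rfloor$. By Assumption 2 and (1), therefore,

$$\Delta_t\le\tfrac43L_Ib^{\lfloor\log_2t\rfloor}+2L_C\rho_t+W_t+\sum_{C\in\mathcal K_{l(t)}}e_t(C). \tag{5}$$

**(b) The widths.** For $0\le j\le m$, epoch $j$ consists of the rounds $t\le T$ with $2^j\le t<2^{j+1}$. They all use the same layer and have $\rho_t>\sigma_j:=2^{-(j+1)\beta}$.

Partition the context space into at most $c_C\sigma_j^{-d_C}$ cells of diameter less than $\sigma_j$. Group the rounds of the epoch by the cell of $x_t$ and the cluster $C_t$. There are at most $K_Ec_C\sigma_j^{-d_C}$ groups.

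Each round $t$ counts all earlier rounds of its group in $N_t(C_t)$. So the sum of $W_t$ over a group of $n\ge1$ rounds is at most

$$1+\sum_{i=1}^{n-1}2\sqrt{H/i}\;\le\;4\sqrt{Hn}\;\le\;2L_C\sigma_jn+\frac{2H}{L_C\sigma_j}.$$

The first inequality uses $\sum_{i\le n}i^{-1/2}\le2\sqrt n-1$ and $2\sqrt H\ge1$, and the second is AM–GM. Now sum over groups and epochs. Since $\sigma_j^{-d_C-1}=2^{(j+1)\gamma}$ and $2^{(m+2)\gamma}\le4T^\gamma$,

$$\sum_{t=1}^TW_t\le2L_C\sum_{t=1}^T\rho_t+\frac{2HK_Ec_C}{L_C}\cdot\frac{4T^\gamma}{2^\gamma-1}. \tag{6}$$

**(c) The biases.** Comparison with an integral gives $\sum_{t\le T}\rho_t\le T^{1-\beta}/(1-\beta)$.

Next write $T+1=2^m(1+u)$ with $0<u\le1$. We have $2b=2^\kappa$, and $1+u(2^\kappa-1)\le(1+u)^\kappa$ by concavity. Hence

$$\sum_{t=1}^Tb^{\lfloor\log_2t\rfloor}=\frac{2^{m\kappa}-1}{2^\kappa-1}+u\,2^{m\kappa}\le\frac{(T+1)^\kappa-1}{2^\kappa-1}\le\frac{T^\kappa}{\kappa\ln2}\le\frac{3T^\kappa}{2\kappa}.$$

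Sum (5) over $t$, insert (6) and these two estimates, and take expectations using $K_{l(t)}\le K_E$. The result is (2). ∎

*Remark (stored child records).* The counts in Algorithm 1 follow the formula in [1]. That paper also stores the child cluster through which each item was drawn, for use in the next epoch. With uniform draws, (2) still holds if these records are counted. For a round $\tau$ in layer $l(t)-1$, include the choice of child in $\mathcal F_{\tau-1}$. A payoff credited to $C$ then still has conditional mean $\mu_{C,x_\tau}$, so (a) is unchanged. Step (b) uses only lower bounds on the counts.

## Appendix C: The Single-Round Statement of [1]

For type 1 users, Theorem 2 of [1] bounds $\mathbb E\Delta_t$ by a quantity that tends to zero as $t\to\infty$ when the number of items and the model constants are fixed. Its additional hypothesis is that, for some $\eta>0$, a suboptimal cluster whose count is below a certain threshold is selected with conditional probability at least $1-t^{-\eta}$. The type 1 bound does not involve $\eta$. The following example uses the counts of Algorithm 1 and satisfies this hypothesis in every round of the run.

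Take one user type, i.i.d. uniform contexts in $[0,1]$, uniform tie-breaking and $T=2^L$. Place three items at $0$, $b^{L-1}$ and $\delta$ on a line, with payoffs $1$, $1$ and $0$ in every context. For all large $L$, Assumptions 1 and 2 hold with $L_C=1$ and $L_I=2/\delta$.

The hypothesis is trivial at $t=1$. In each round $2\le t\le T$, with positive probability no earlier context lies within $\rho_t$ of $x_t$. All counts are then zero, and every cluster has a positive chance of selection. As there are finitely many rounds, the hypothesis holds for sufficiently small $\eta$.

Round $T$ is the first to use the three leaves, so all three indices are infinite and $\mathbb E\Delta_T=1/3$. For large $L$ this exceeds the stated bound. The cumulative bound is unaffected, because step (b) accounts for such rounds.
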